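# Linear Convergence of Rank-$k$ Frank-Wolfe for Matrix Completion from Optimally Few Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rank-$k$ Frank-Wolfe method `blockFW` converges linearly over a trace-norm ball when the objective is strongly convex. Its main application, matrix completion, is not strongly convex. We show that a rank-$k$ Frank-Wolfe type algorithm nevertheless completes any fixed $\mu$-incoherent $n\times n$ matrix of rank $r$ from $O(\mu rn\log n)$ random entries, and that its error bound halves with every $r$-SVD. This sample size is optimal. The algorithm uses all observed entries in every iteration, and its bounds do not depend on the condition number $\kappa$ of the matrix. Up to logarithmic factors, it runs in the time of evaluating a rank-$r$ factorization on the observed entries. We also prove linear convergence of `blockFW` itself, and of singular value projection, from $O(\kappa^2\mu rn\log n)$ entries. The earlier bound for singular value projection was $O(\kappa^6\mu^4r^6n\log n)$.

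## 1 Introduction

Let $M\in\mathbb R^{m\times n}$ have rank $r$, and let $\Omega$ contain each position independently with probability $p$. A standard way to recover $M$ from its entries in $\Omega$ is to solve

$$\min_X\Big\{f(X)=\tfrac12\sum_{(i,j)\in\Omega}(X_{ij}-M_{ij})^2\ :\ \|X\|_*\le\theta\Big\},\qquad \theta=\|M\|_* .\tag{1.1}$$

In this introduction $m=n$, $\mu$ is the incoherence of $M$, and $\kappa=\sigma_1(M)/\sigma_r(M)$.

The sample complexity of Problem (1.1) is now understood. Candès and Tao [4] showed that every method needs $\Omega(\mu rn\log n)$ entries when $p\le1/2$. Hariri [9] and Yan et al. [19] recently showed that trace-norm minimization succeeds with this many.

Less is known about the speed of first-order methods on (1.1). Frank-Wolfe (FW) needs only the top singular pair (a 1-SVD) per iteration, but its general rate is $O(1/t)$. Allen-Zhu, Hazan, Hu and Li [1] introduced `blockFW`, which uses the top $k$ pairs (a $k$-SVD). They proved linear convergence for strongly convex objectives with a minimizer of rank at most $k$. They also observed linear convergence on (1.1), which their theorem does not cover.

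Later work, such as Garber's [8], needs only quadratic growth, but the rate still depends on the ratio of smoothness to growth. Here the smoothness constant is $1$, while $\mathbb Ef(0)=\frac p2\|M\|_F^2$. So this ratio is typically at least of order $1/p$, which is almost $n/(\mu r)$ at the optimal sample size.

> **Our Question.** Can a rank-$k$ Frank-Wolfe method solve (1.1) in $O(\log(1/\varepsilon))$ iterations as soon as there are enough entries to determine $M$?

There are three obstacles.

- A dimension-free rate calls for gradient steps of length $1/p$, far beyond what smoothness justifies. Such steps have long been used as a heuristic [2, 10].
- The iterates depend on $\Omega$. Drawing fresh entries in each iteration costs logarithmic factors, and the leave-one-out analyses [5, 7] cost powers of $\mu r$.
- When $\kappa$ is large, the small singular values of $M$ are at first hidden in the sampling noise, and there need not be a useful spectral gap.

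### 1.1 Our Results

**Convergence of `blockFW`.** With $O(\kappa^2\mu rn\log n)$ entries, `blockFW` with $k=r$, gradient step $1/p$ and any step size $\eta\in(0,1]$ satisfies
$$\|X_{t+1}-M\|_2\le(1-\eta/2)^t\|M\|_2\qquad\text{for all }t$$
(Theorem 4.4). The theorem also covers singular value projection (SVP). Its convergence was conjectured by Jain, Meka and Dhillon [10]. Ding and Chen [7] proved it for positive semidefinite $M$ with $O(\kappa^6\mu^4r^6n\log n)$ entries.

**Optimal Sample Size.** Our algorithm `scaleFW` takes $\eta=1$ and changes only the $k$ scalar weights that `blockFW` assigns to the singular pairs. With $O(\mu rn\log n)$ entries, its error bound halves in every iteration, for every $\kappa$ (Theorem 4.3). All iterates are feasible and have rank at most $r$. Given $\|M\|_2$ up to a constant factor, it reaches error $\varepsilon\|M\|_2$ with
$$O\big(r\log(1/\varepsilon)\big)\quad\text{computations of 1-SVD.}$$
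It does not need to know $r$, $\mu$, $\kappa$ or $\theta$.

**Running Time.** Given $k$ with $r\le k=O(r)$, the total time of `scaleFW` is $\tilde O(|\Omega|\,r\log(1/\varepsilon))$ (Theorem 5.1). Checking a rank-$r$ factorization entry by entry on $\Omega$ already takes $|\Omega|r$ operations. This benchmark was proposed by Kelner et al. [12].

| algorithm | # entries | free of $\kappa$ |
|---|---|---|
| stagewise SVP [11] | $\mu^4r^5n\log^3n$ | yes |
| SVP [7] | $\kappa^6\mu^4r^6n\log n$ | no |
| factored gradient descent [5] | $\kappa^{14}\mu^2r^2n\log n$ | no |
| Kelner et al. [12], $\mu=O(1)$ | $r^{2+o(1)}n$, up to logarithms | yes |
| Riemannian methods [3], $\mu=O(1)$ | $rn$, up to logarithms | no |
| `blockFW` and SVP (this paper) | $\kappa^2\mu rn\log n$ | no |
| `scaleFW` (this paper) | $\mu rn\log n$ | yes |
| lower bound [4] | $\mu rn\log n$ | |

Table 1: Sample sizes of fast iterative methods under standard incoherence. See also [20] for recent work on sampling designs and non-convex recovery.

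**Techniques.** We construct norms, depending on $\Omega$, in which the sampling error is a contraction (Theorem 3.2). Once they exist, the convergence proofs are deterministic.

Several ingredients come from earlier work. The moment method for matrix completion is due to [4]. Lemma A.1 is a partition estimate of the kind used by Pisier [17] and by Mingo and Speicher [15]. Building a norm from bounds on all products goes back to Rota and Strang [18]. Decreasing soft thresholds appear in [13, 14], and multiscale initialization in [3]. The Fourier treatment of divided differences is as in Peller [16].

## 2 Preliminaries and Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $\circ$ for the entrywise product. The letters $C,C_1$ denote absolute constants. Fix $M\neq0$ with compact SVD $U\Sigma V^\top$, and put
$$d=m+n,\qquad L=\lceil100\log_2d\rceil,\qquad Q=\begin{bmatrix}U&0\\0&V\end{bmatrix},\qquad \nu=\max_i\|Q^\top e_i\|^2 .$$
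Then $1/d\le\nu\le1$. If $M$ is $\mu$-incoherent, meaning that the squared row norms of $U$ and $V$ are at most $\mu r/m$ and $\mu r/n$, then $\nu\le\mu r/\min\{m,n\}$.

Let $\Xi_{ij}=\frac1p\mathbf 1[(i,j)\in\Omega]-1$. For every $X$,
$$X-\tfrac1p\nabla f(X)=M+\Xi\circ(M-X).\tag{2.1}$$

In the analysis we identify each $m\times n$ matrix $X$, including $\Xi$, with the symmetric matrix $\left[\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right]$. This preserves spectral norms and entrywise products. Applying an odd function to the singular values of $X$ corresponds to applying it to the eigenvalues of the symmetric matrix. A 1-Lipschitz function acts on symmetric matrices as a 1-Lipschitz map for $\|\cdot\|_F$. If $p\ge1/d$, then every $d\times d$ matrix $W$ satisfies
$$\|\Xi\circ W\|_2\le\|W\|_F/p\le d^2\|W\|_2 .\tag{2.2}$$

**The `blockFW` Algorithm.** Algorithm 1 is the method of [1] with its parameter $\beta\eta$ set to $p$. The choice $\theta=\infty$, $\eta_t=1$ gives SVP.

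---
**Algorithm 1** `blockFW`

**Input:** rank $k$, radius $\theta$, step sizes $\eta_t\in[0,1]$. Set $X_1=0$. For $t=1,2,\dots$:

1. $A_t\leftarrow X_t-\frac1p\nabla f(X_t)$, and $(\hat\sigma_i,u_i,v_i)_{i\le k}\leftarrow k\text{-SVD}(A_t)$.
2. $a\leftarrow$ the Euclidean projection of $\hat\sigma$ onto $\{a\ge0:\|a\|_1\le\theta\}$.
3. $V_t\leftarrow\sum_ia_iu_iv_i^\top$, and $X_{t+1}\leftarrow X_t+\eta_t(V_t-X_t)$.
---

## 3 A Substitute for Strong Convexity

By (2.1), an iteration applies a spectral function to $M+Y$, where $Y=\Xi\circ(M-X_t)$ is the current noise. If we expand this function in $Y$, the next noise is a sum of terms $\Xi\circ\Phi(Y,\dots,Y)$. We first describe the maps $\Phi$ that will occur.

**Definition 3.1.** An *atom* is a complex $d\times d$ matrix $FG^*$, where $F$ and $G$ have spectral norm at most $1$ and rows of norm at most $\sqrt\nu$. A *word* of arity $s\ge0$ is a map
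$$(Y_1,\dots,Y_s)\mapsto W_0Y_1W_1\cdots Y_sW_s$$
in which $a\ge1$ of the $W_i$ are atoms and the others are the identity. An $s$-linear map is *admissible* if it lies in the closed convex hull of the maps $L^{(a-1)/2}\cdot(\text{word})$.

Products of atoms are atoms. So are $\nu I$, $\nu e_ie_j^\top$, and $QZQ^\top$ for $\|Z\|_2\le1$. Both atoms and admissible maps are closed under multiplication by scalars of modulus at most $1$. The allowance $L^{(a-1)/2}$ will pay for thresholding without a spectral gap.

**Theorem 3.2.** *Suppose $\rho:=2560\sqrt{L\nu/p}\le1$. For $t\in\mathbb Z$, let $\mathcal F_t$ be non-random sets of admissible maps such that:*

*(i) each $\mathcal F_t$ contains at most two maps of each arity;*

*(ii) each $\Phi\in\mathcal F_t$ satisfies $\|\Phi(Y_1,\dots,Y_s)\|_2\le2^L\prod_i\|Y_i\|_2$;*

*(iii) $\mathbb Z$ splits into at most $2^L$ intervals on each of which $\mathcal F_t$ is constant.*

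*With probability at least $1-d^{-90}$, there are norms $\|\cdot\|_{(t)}$ on $\mathbb C^{d\times d}$ such that, for all $t$, all $\Phi\in\mathcal F_t$ and all matrices $Y,Y_1,\dots,Y_s$,*
$$\|Y\|_2\le\|Y\|_{(t)}\le d^5\|Y\|_2,\qquad \|\Xi\circ\Phi(Y_1,\dots,Y_s)\|_{(t+1)}\le\rho\prod_i\|Y_i\|_{(t)} .\tag{3.1}$$
*If $\mathcal F_t$ does not depend on $t$, neither does the norm.*

The matrices $Y_i$ in (3.1) may depend on $\Omega$ arbitrarily. We note that $\rho\le1$ implies $100\le L\le d$, $p\ge1/d$ and $4L\nu\le p$. We also always have $\rho\ge4/d$.

### 3.1 Step 1: Moments of Small Trees

A *tree* is a finite rooted ordered tree whose vertices are *nodes* or *holes*. A hole is a leaf carrying a matrix, which is its value. A node with $s\ge0$ children carries an admissible map $\Phi$ of arity $s$. Its value is $\Xi\circ\Phi(Y_1,\dots,Y_s)$, where the $Y_i$ are the values of its children. The same $\Xi$ is used at every node. We write $\operatorname{val}(T)$ for the value of the root.

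**Lemma 3.3.** *Suppose $\rho\le1$. Let $T$ be a non-random tree with $N\ge1$ nodes and no holes. For every integer $q\ge1$ with $qN\le2L$,*
$$\mathbb E\|\operatorname{val}(T)\|_2^{2q}\le d^3(\rho/40)^{2qN}.$$

The proof is in Appendix A. The copies of $\Xi$ form a forest on the summation indices. In a forest, identifying edges forces at least as many identifications of vertices. Each identification of edges costs $1/p$, and each identification of vertices gains $\nu$.

### 3.2 Step 2: From Small Trees to a Norm

*Proof of Theorem 3.2.* A *$t$-tree* is a tree whose nodes at depth $j\ge0$ carry maps from $\mathcal F_{t-1-j}$. If $T$ has $N$ nodes and its holes carry $Z_1,\dots,Z_h$, put
$$\operatorname{wt}(T)=\rho^N\prod_{j=1}^h\big(d^5\|Z_j\|_2\big).$$

*Small trees.* Let $1\le N\le L$, and suppose first that every hole carries a matrix $e_ie_j^\top$. Substituting the atom $\nu e_ie_j^\top$ into a word, and merging adjacent factors, gives a word with at least $\max\{1,a-1\}$ atoms. Hence $\operatorname{val}(T)$ is $(\sqrt L/\nu)^h$ times the value of a tree with $N$ nodes and no holes. Apply Lemma 3.3 with $q=\lceil L/N\rceil$. By Markov's inequality,
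$$\|\operatorname{val}(T)\|_2\le(\rho/4)^N\big(5d\sqrt L/\nu\big)^h$$
except with probability $d^3100^{-L}(25d^2)^{-h}$.

By (iii), there are at most $L2^L\le4^L$ distinct sequences $(\mathcal F_{t-1},\dots,\mathcal F_{t-L})$. Each gives at most $4^{N+h}3^{N+h}d^{2h}$ such trees, counting shapes, labels and contents of holes. The total failure probability is therefore at most
$$d^3\,25^{-L}\sum_{N\le L}12^N\sum_{h\ge0}(12/25)^h\le3d^32^{-L}\le d^{-90}.$$

Assume that no failure occurs. Expand arbitrary hole contents in the basis $e_ie_j^\top$. Since $\sum_{ij}|Z_{ij}|\le d^2\|Z\|_2$ and $5d^3\sqrt L/\nu\le d^5$, we get
$$\|\operatorname{val}(T)\|_2\le4^{-N}\operatorname{wt}(T)\quad\text{for all $t$ and all $t$-trees with }N\le L.\tag{3.2}$$
This also holds trivially when $N=0$.

*Large trees.* We show $\|\operatorname{val}(T)\|_2\le\operatorname{wt}(T)$ for all $t$-trees, by induction on $N$. If $N>L$, take a deepest node whose full subtree $T'$ has $N'>L$ nodes. The bound (3.2) applies to each of its children. By (2.2) and (ii),
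$$d^5\|\operatorname{val}(T')\|_2\le d^7\,2^L\cdot\tfrac4\rho\cdot4^{-N'}\operatorname{wt}(T')\le d^82^{-L}\operatorname{wt}(T')\le\operatorname{wt}(T').$$
Replace $T'$ by a hole carrying $\operatorname{val}(T')$. This keeps the value of $T$, does not increase its weight, and reduces $N$. The induction is complete.

*The norm.* Let $\|Y\|_{(t)}$ be the infimum of $\sum_j|c_j|\operatorname{wt}(T_j)$ over all finite representations $Y=\sum_jc_j\operatorname{val}(T_j)$ by $t$-trees. It is at least $\|Y\|_2$ by the previous paragraph. It is at most $d^5\|Y\|_2$ because a single hole is a $t$-tree.

Finally, attaching $s$ $t$-trees to a new root carrying $\Phi\in\mathcal F_t$ gives a $(t+1)$-tree. Its weight is $\rho$ times the product of their weights. Multilinearity now gives the second part of (3.1). □

## 4 Rank-$k$ Frank-Wolfe for Matrix Completion

### 4.1 Expanding a Rounded Threshold

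Line 2 of `blockFW` is a soft threshold $a_i=(\hat\sigma_i-\tau)_+$. We round its corner by averaging over $\tau$. Let $\zeta$ be the mean of $2L$ independent uniform variables on $[1,2]$. Define the odd function $\varphi$ by $\varphi(x)=\mathbb E(x-\zeta)_+$ for $x\ge0$, and put
$$\varphi_\lambda(x)=\lambda\varphi(x/\lambda),\qquad \chi(x)=x-\varphi(x).$$

The function $\varphi$ is an explicit spline. It vanishes on $[-1,1]$, equals $x-\frac32$ for $x\ge2$, and is at most $(x-1)_+$ for $x\ge0$. Both $\varphi$ and $\chi$ are 1-Lipschitz, and $|\chi|\le\frac32$.

**Lemma 4.1.** *There is a constant $C_1\ge1$ with the following property. For every real symmetric $B$ whose range lies in that of $Q$, there are $s$-linear maps $\Psi^B_s$, $1\le s\le L$, such that $C_1^{-s}\Psi_s^B$ is admissible and satisfies (ii), and*
$$\Big\|\varphi(B+Y)-\varphi(B)-\sum_{s=1}^L\Psi_s^B(Y,\dots,Y)\Big\|_2\le2^{-L}\|Y\|_2$$
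*for every real symmetric $Y$ with $\|Y\|_2\le1/40$.*

The next lemma reduces infinitely many scales to few. Let $\Lambda=d^{20}$. For symmetric $B$, obtain $[B]$ by replacing the eigenvalues in $(-1/\Lambda,1/\Lambda)$ by $0$ and clipping the others to $[-\Lambda,\Lambda]$.

**Lemma 4.2.** *If $B,Y$ are real symmetric and $\|Y\|_2\le1/40$, then $\|\chi(B+Y)-\chi([B]+Y)\|_2\le3d/\Lambda$.*

Both lemmas are proved in Appendix B.

### 4.2 Our Algorithm and Its Convergence

---
**Algorithm 2** `scaleFW`

**Input:** rank bound $k\ge r$, and $\lambda_1\in\{2^j:j\in\mathbb Z\}$ with $\lambda_1\ge\|M\|_2$. Set $X_1=0$. For $t=1,2,\dots$:

1. $A_t\leftarrow X_t-\frac1p\nabla f(X_t)$, and $(\hat\sigma_i,u_i,v_i)_{i\le k}\leftarrow k\text{-SVD}(A_t)$.
2. $a_i\leftarrow\varphi_{\lambda_t}(\hat\sigma_i)$.
3. $X_{t+1}\leftarrow\sum_ia_iu_iv_i^\top$, and $\lambda_{t+1}\leftarrow\lambda_t/2$.
---

Thus $X_{t+1}$ is an average of the `blockFW` directions $V_t$ over a range of radii, all obtained from one $k$-SVD.

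**Theorem 4.3.** *Suppose $p\ge C\nu\log d$. With probability at least $1-d^{-90}$, for all valid inputs and all $t\ge1$, `scaleFW` satisfies*
$$\|X_t-M\|_2\le4\lambda_t,\qquad\|A_t-M\|_2\le\lambda_t/40,\tag{4.1}$$
*as well as $\operatorname{rank}(X_t)\le r$ and $\|X_t\|_*\le\|M\|_*$. The bounds (4.1) still hold if each $X_{t+1}$ is perturbed by an arbitrary matrix of spectral norm at most $d^{-10}\lambda_t$.*

*Proof.* Choose $C$ so that $\rho\le1/(200C_1)$. For $j\in\mathbb Z$, let $B_j=[2^jM]$. Let $\mathcal F_j$ consist of the atom $\frac23\chi(B_j)$, as a map of arity $0$, and the maps $C_1^{-s}\Psi_s^{B_j}$. As $j$ varies, each of the $r$ modified singular values changes at most $2\log_2\Lambda+2\le L$ times. So (i)–(iii) hold, and we work on the event of Theorem 3.2.

Put $Y_t=\Xi\circ(M-X_t)/\lambda_t$, so that $A_t=M+\lambda_tY_t$ by (2.1). Also put $\lambda_0=2\lambda_1$, $Y_0=0$ and $A_0=M$, so that $X_1=0=\varphi_{\lambda_0}(A_0)$. When $\lambda_t=2^{-j}$, let $y_t=\|Y_t\|_{(j)}$. We prove $y_t\le1/(40C_1)$ by induction, starting from $y_0=0$.

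Assume the bound at time $t$. Then $\sigma_{r+1}(A_t)\le\lambda_t/40$, so the top $k$ singular pairs determine $\varphi_{\lambda_t}(A_t)$. Up to the allowed perturbation, $X_{t+1}=\varphi_{\lambda_t}(A_t)$ and
$$(M-X_{t+1})/\lambda_t=\chi(2^jM+Y_t)-Y_t .$$
Replace $2^jM$ by $B_j$ using Lemma 4.2. The right side becomes $B_j-\varphi(B_j+Y_t)$, and Lemma 4.1 gives
$$Y_{t+1}=2\,\Xi\circ\Big(\chi(B_j)-\sum_{s=1}^L\Psi_s^{B_j}(Y_t,\dots,Y_t)+R_t\Big),\qquad\|R_t\|_2\le2d^{-10}.$$
By (3.1) and (2.2),
$$y_{t+1}\le2\rho\Big(\tfrac32+\sum_{s\ge1}(C_1y_t)^s\Big)+4d^{-3}\le5\rho\le\frac1{40C_1}.$$

This completes the induction and proves the second bound in (4.1). The first follows from $\|M-X_{t+1}\|_2\le(\frac32+\frac1{40}+d^{-10})\lambda_t\le4\lambda_{t+1}$. Without perturbations, Weyl's inequality gives $\sigma_i(X_{t+1})\le(\sigma_i(A_t)-\lambda_t)_+\le\sigma_i(M)$ for every $i$. This proves the claims on rank and trace norm. □

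*Remark.* The inputs can be chosen automatically. One may compute singular pairs one at a time and stop at the first $\hat\sigma_i\le\lambda_t$, which takes at most $r+1$ computations of 1-SVD. Also, (4.1) with the smallest valid $\lambda_1$ shows $\|A_1-M\|_2\le\|M\|_2/20$. So the least power of two that is at least $2\|A_1\|_F$ is a valid $\lambda_1$, and it costs only $O(\log d)$ extra iterations.

### 4.3 Convergence of `blockFW`

**Theorem 4.4.** *Suppose $p\ge C\kappa^2\nu\log d$, where $\kappa=\sigma_1(M)/\sigma_r(M)$. With probability at least $1-d^{-90}$, for every $\theta\in[\|M\|_*,\infty]$ and all step sizes $\eta_t\in[0,1]$, Algorithm 1 with $k=r$ satisfies*
$$\|X_t-M\|_2\le\|M\|_2\prod_{j<t}(1-\eta_j/2)\qquad\text{for all }t.$$

*Proof.* Choose $C$ so that $\rho\le1/(320C_1\kappa)$, and let $\lambda=\sigma_r(M)/4$. Apply Theorem 3.2 to the constant family consisting of the atoms $M/\|M\|_2$ and $UV^\top$, and the maps $C_1^{-s}\Psi_s^{M/\lambda}$ and $C_1^{-s}\Psi_s^{2M/\lambda}$. Let $Y_t=\Xi\circ(M-X_t)$ and $y_t=\|Y_t\|_{(0)}$. Then $y_1\le\rho\|M\|_2\le\lambda/(80C_1)$.

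Assume $y_t\le\lambda/(80C_1)$. The top $r$ singular values of $A_t=M+Y_t$ exceed $2\lambda$, and the others are at most $y_t$. Line 2 sets $a_i=(\hat\sigma_i-\tau)_+$ with the least feasible $\tau\ge0$. By Weyl's inequality, $\tau\le y_t$. Hence $a_i=\hat\sigma_i-\tau$ and $\|V_t-M\|_2\le2y_t$.

The maps $\varphi_\lambda$ and $\varphi_{\lambda/2}$ subtract $3\lambda/2$ and $3\lambda/4$ from the top $r$ singular values of $A_t$, and remove the rest. Therefore
$$V_t=w\,\varphi_\lambda(A_t)+(1-w)\,\varphi_{\lambda/2}(A_t),\qquad w=\frac{4\tau}{3\lambda}-1\in[-1,0].$$
The same combination evaluated at $M$ equals $M-\tau UV^\top$. Expand both terms by Lemma 4.1. Then (3.1) and (2.2) give
$$\|\Xi\circ(M-V_t)\|_{(0)}\le\rho\tau+2\rho\lambda\sum_{s\ge1}\Big(\frac{2C_1y_t}\lambda\Big)^s+3d^72^{-L}y_t\le10C_1\rho\,y_t\le\frac{y_t}2 .$$

Since $Y_{t+1}=(1-\eta_t)Y_t+\eta_t\,\Xi\circ(M-V_t)$, we get $y_{t+1}\le(1-\eta_t/2)y_t$. So the assumption holds for all $t$, and $y_t\le\frac14\|M\|_2\prod_{j<t}(1-\eta_j/2)$. The theorem follows by induction from
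$$\|X_{t+1}-M\|_2\le(1-\eta_t)\|X_t-M\|_2+2\eta_ty_t.\qquad\square$$

## 5 Per-Iteration Running Time Analysis

We store $X_t$ in factored form, so multiplying $A_t$ by a vector takes $O(|\Omega|+dk)$ operations. By (4.1), every singular value that `scaleFW` keeps is at least $40\,\sigma_{k+1}(A_t)$. Subspace iteration therefore converges at a constant rate, even if $M$ has no spectral gap. As usual, we count arithmetic operations and charge $O(dk^2)$ for a QR decomposition or SVD of a $d\times k$ matrix.

**Theorem 5.1.** *On the event of Theorem 4.3, each of the first $T$ iterations of `scaleFW` can be carried out within the tolerance $d^{-10}\lambda_t$ in*
$$O\big(k(|\Omega|+dk)\log(dT)\big)$$
*operations. The implementation is randomized, and fails with total probability at most $d^{-10}$.*

The proof is in Appendix C. For $m=n$, $k=O(r)$ and $p=\Theta(\mu r\log n/n)$, error $\varepsilon\|M\|_2$ is reached in time $\tilde O(\mu r^2n\log(1/\varepsilon))$.

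## 6 Conclusion

A rank-$k$ Frank-Wolfe type method solves matrix completion at a dimension-free linear rate from the optimal number of entries. It needs no strong convexity, no sample splitting and no bound on the condition number.

Our results concern exact observations, and we have not optimized the constants. We do not know whether `blockFW` needs the factor $\kappa^2$, or whether Theorem 4.3 holds for the unrounded soft threshold.

# Appendix

## A Missing Proofs for Section 3

**Lemma A.1.** *Let $F_vG_v^*$, $0\le v\le\ell+1$, be atoms, and put $H_{v,i}=G_v^*e_ie_i^\top F_{v+1}$. Let $\mathcal P$ be a partition of $\{0,\dots,\ell\}$, and let $I_0,\dots,I_\ell\subseteq\{1,\dots,d\}$. Then*
$$\Big\|\sum H_{0,i_0}H_{1,i_1}\cdots H_{\ell,i_\ell}\Big\|_2\le\nu^{\ell+1-|\mathcal P|},$$
*where the sum is over all choices of $i_v\in I_v$ that are constant on the blocks of $\mathcal P$.*

*Proof.* Redefine $H_{v,i}=0$ for $i\notin I_v$. The definition of an atom gives
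$$\Big\|\sum_iH_{v,i}\Big\|_2\le1,\quad\|H_{v,i}\|_2\le\nu,\quad\sum_iH_{v,i}H_{v,i}^*\preceq\nu I,\quad\sum_iH_{v,i}^*H_{v,i}\preceq\nu I .$$

Introduce a tensor factor $\mathbb C^d$ for each block of size at least two. For $v$ in such a block, put $\tilde H_v=\sum_iH_{v,i}\otimes E_i$. Here $E_i$ is the identity on the factors of the other blocks. On the factor of the block of $v$, it equals $e_1e_i^\top$, $e_ie_i^\top$ or $e_ie_1^\top$, according as $v$ is the first, a middle or the last element. In these three cases $\|\tilde H_v\|_2$ is at most $\sqrt\nu$, $\nu$ and $\sqrt\nu$. For a singleton $v$, put $\tilde H_v=\sum_iH_{v,i}\otimes I$, which has norm at most $1$.

The product $\tilde H_0\cdots\tilde H_\ell$ is the required sum tensored with copies of $e_1e_1^\top$. A block of size $b$ contributes $\nu^{b-1}$ to the product of the norms. □

*Proof of Lemma 3.3.* The matrix $Y=\operatorname{val}(T)$ is linear in the map at each node. By convexity, we may assume that every node carries $L^{(a-1)/2}$ times a single word. Since $\Xi$ is real symmetric, $Y^*$ is the value of a tree of the same kind. Let $K=2qN\le4L$ and $x=\nu/p$, so that $Kx\le1$.

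*The forest.* Write out $(YY^*)^q$, drop the identity factors, and list the atoms from left to right as $F_1G_1^*,\dots,F_\ell G_\ell^*$. The $v$-th atom has indices $i_{v-1},i_v$. A node whose subtree contains the atoms $\alpha+1,\dots,\beta$ contributes the factor $\Xi_{i_\alpha i_\beta}$. Regard it as an edge $\{\alpha,\beta\}$. This defines a multigraph $\Gamma$ with $K$ edges on $\{0,\dots,\ell\}$.

The graph $\Gamma$ has no cycle. Otherwise, choose a node on the cycle with no proper ancestor on the cycle, and an atom $v$ of that node's own word. This node is the only edge of the cycle that joins $\{0,\dots,v-1\}$ to $\{v,\dots,\ell\}$. But a cycle crosses every cut an even number of times.

The graph also has no isolated vertex. The vertices $0$ and $\ell$ are endpoints of root edges. Consecutive atoms $v,v+1$ belong to different nodes, because every argument of a word contains an atom. One of these two nodes is not an ancestor of the other, and it has $v$ as an endpoint.

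So $\Gamma$ has $c=\ell+1-K$ components, with edge counts $K_1,\dots,K_c\ge1$. The scalar factors of the words multiply to $L^{(\ell-K)/2}=L^{(c-1)/2}$. Adding the atom $\nu I$ at both ends gives
$$\nu^2(YY^*)^q=L^{(c-1)/2}\,F_0\Big(\sum_{i_0,\dots,i_\ell}\ \prod_{\{\alpha,\beta\}\in\Gamma}\Xi_{i_\alpha i_\beta}\ H_{0,i_0}\cdots H_{\ell,i_\ell}\Big)G_{\ell+1}^* .\tag{A.1}$$

*Cumulants.* Let $\gamma_j$ be the $j$-th cumulant of $\mathrm{Bernoulli}(p)/p-1$. Then $\gamma_1=0$. On $|z|\le\frac12$ we have $|\log(1+p(e^z-1))|\le2p$. So Cauchy's estimate gives
$$|\gamma_j|\le2\cdot2^jj!\,p^{1-j}\le4^j(j-1)!\,p^{1-j}.$$

A nonzero entry of the symmetric matrix $\Xi$ has one row index and one column index of $M$. Split (A.1) into $2^K$ sums by choosing which endpoint of each edge is the row index. In each sum, apply the moment-cumulant formula. It gives a sum over partitions $\pi$ of the edges without singletons, with weight $\prod_{b\in\pi}\gamma_{|b|}$. By independence, the edges of a block must share their row index and their column index. There is no constraint between different blocks.

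These constraints have the form required by Lemma A.1, for a partition $\mathcal P$ of the vertices.

*Counting identifications.* Call a component of $\Gamma$ *closed* if its edge set is a union of blocks of $\pi$, and let $S$ be the set of closed components. Consider the quotient graph with vertex set $\mathcal P$ and one edge per block of $\pi$. Each component outside $S$ is merged with another one. So the quotient has at most $(c+|S|)/2$ components, and $|\mathcal P|\le|\pi|+(c+|S|)/2$. Since $\ell+1=K+c$,
$$\ell+1-|\mathcal P|\ \ge\ K-|\pi|+(c-|S|)/2 .$$

Define $D(j)=\sum_\pi x^{j-|\pi|}\prod_{b\in\pi}(|b|-1)!$, where $\pi$ runs over the partitions of a $j$-element set without singletons. Thus $D(0)=1$ and $D(1)=0$. Grouping the partitions by $S$ and using Lemma A.1, we obtain
$$\nu^2\|\mathbb E(YY^*)^q\|_2\le8^KL^{c/2}\sum_S\nu^{(c-|S|)/2}\,D\Big(K-\sum_{u\in S}K_u\Big)\prod_{u\in S}D(K_u).\tag{A.2}$$

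*Summation.* The product $\prod_b(|b|-1)!$ counts the permutations whose cycles are the blocks of $\pi$. Summing $j^{\#\text{cycles}}$ over all permutations of $j$ elements gives $j(j+1)\cdots(2j-1)\le(2j)^j$. For $1\le j\le K$ we have $jx\le1$ and $j-|\pi|\ge j/2$. Hence
$$D(j)\le(jx)^{j/2}2^j=(16Lx)^{j/2}\big(j/(4L)\big)^{j/2}.$$
In particular $D(j)\le(16Lx)^{j/2}$. As $D(1)=0$, we also have $D(j)\le(16Lx)^{j/2}\,j/L$ for $j\ge1$.

Use the second bound for the closed components and the first for the remaining factor. Since $L\nu\le1$ and $K_u+1\le2^{K_u}$, the right side of (A.2) is at most
$$(32\sqrt{Lx})^K\prod_{u=1}^c\sqrt L\,\big(K_u/L+\sqrt\nu\big)\le(64\sqrt{Lx})^K=(\rho/40)^K.$$
Finally, $\mathbb E\|Y\|_2^{2q}\le\operatorname{Tr}\mathbb E(YY^*)^q\le d\,\|\mathbb E(YY^*)^q\|_2$, and $\nu^{-2}\le d^2$. □

## B Missing Proofs for Section 4

We use two classical facts about divided differences.

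The first is the Daleckii–Krein formula [6]. Let $g\in C^s(\mathbb R)$, let $Y$ be symmetric, and let $B=\sum_ax_a\Pi_a$ with orthogonal projections $\Pi_a$ summing to $I$. Then $z\mapsto g(B+zY)$ is $C^s$ on $\mathbb R$, and its $s$-th Taylor coefficient at $0$ is the value at $(Y,\dots,Y)$ of
$$(Y_1,\dots,Y_s)\mapsto\sum_{a_0,\dots,a_s}g[x_{a_0},\dots,x_{a_s}]\,\Pi_{a_0}Y_1\Pi_{a_1}\cdots Y_s\Pi_{a_s}.\tag{B.1}$$

For the second, if $h(x)=\int e^{\mathrm i\omega x}\,d\mathfrak m(\omega)$, let $\|h\|_W$ be the total variation of the measure $\mathfrak m$. We have $\|1\|_W=1$ and $\sup|h|\le\|h\|_W\le\|h\|_{L^2}+\|h'\|_{L^2}$. The Hermite–Genocchi formula writes $g[x_0,\dots,x_b]$ as the integral of $g^{(b)}(\sum_l\vartheta_lx_l)$ over a simplex of volume $1/b!$. Therefore
$$g[x_0,\dots,x_b]=\int\prod_{l=0}^be^{\mathrm i\omega_lx_l}\,d\mathfrak m(\omega_0,\dots,\omega_b),\qquad|\mathfrak m|\le\|g^{(b)}\|_W/b! .\tag{B.2}$$
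In particular, the multilinear map (B.1) has norm at most $\|g^{(s)}\|_W/s!$ with respect to spectral norms, for every symmetric $B$.

*Proof of Lemma 4.1.* Let $\Psi_s^B$ be (B.1) with $g=\varphi$.

*Derivatives of $\varphi$.* Let $\psi$ be the density of $\zeta$, so that $\varphi''(x)=\psi(x)-\psi(-x)$. We use $(\sin u/u)^2\le(1+u^2/3)^{-1}$ and $\binom Lb\ge(L/b)^b$. For $1\le b\le L$, these give
$$|\hat\psi(\omega)|\le\Big(1+\frac{\omega^2}{48L^2}\Big)^{-L}\le\frac1{1+(\omega/R)^{2b}},\qquad R=\sqrt{48Lb}.$$
Thus $\int|\omega|^{b-1}|\hat\psi(\omega)|\,d\omega\le\pi R^b/b$. By Fourier inversion, $\varphi\in C^{L+1}$ and
$$\|\varphi^{(b+1)}\|_W\le(48Lb)^{b/2},\qquad1\le b\le L.\tag{B.3}$$

*Remainder.* Apply Taylor's theorem to $z\mapsto\varphi(B+zY)$, and use (B.3) with $b=L$. The remainder has norm at most
$$\frac{(7L)^L}{(L+1)!}\|Y\|_2^{L+1}\le20^L\|Y\|_2^{L+1}\le2^{-L}\|Y\|_2 .$$

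*Quotients of $\varphi$.* Let $g_j(x)=\varphi(x)/x^j$, extended by zero at the origin. We claim
$$\|g_j^{(b)}\|_W/b!\le C^{j+b}L^{b/2},\qquad j\ge0,\ 1\le b\le L.\tag{B.4}$$
By symmetry, it suffices to estimate the derivatives of orders $l\in\{b,b+1\}$ for $x\ge0$.

- On $[0,1]$ they vanish.
- On $[1,2]$, we have $|\varphi^{(i)}|/i!\le(7\sqrt L)^b$ for $0\le i\le b+1$, by (B.3) and $|\varphi|,|\varphi'|\le1$. Also $|(x^{-j})^{(i)}|/i!\le2^{j+i}$. Leibniz's rule gives $|g_j^{(l)}|/l!\le2^{j+l+1}(7\sqrt L)^b$.
- On $[2,\infty)$, $g_j=x^{1-j}-\frac32x^{-j}$. So $|g_j^{(l)}|/l!\le3\cdot2^{j+l}x^{-2}$, with the single exception $g_0'=1$.

Now apply $\|h\|_W\le\|h\|_{L^2}+\|h'\|_{L^2}$ to $h=g_j^{(b)}$, or to $h=g_0'-1$ in the exceptional case. This proves (B.4).

*Condition (ii).* For $s=1$ it follows from (B.4) with $(j,b)=(0,1)$. For $s=b+1\ge2$, the norm of $\Psi_s^B$ is at most
$$(48Lb)^{b/2}/b!\le20^b(L/b)^{b/2}\le20^b2^L.$$

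*Admissibility.* Let $P=QQ^\top$. In (B.1), use the projection $I-P$, with eigenvalue $0$, together with eigenprojections of $B$ inside the range of $P$. Group the terms by the set of positions in $\{0,\dots,s\}$ that use $I-P$. Suppose there are $j$ such positions.

If $j=s+1$, the group is zero, since $\varphi$ vanishes near $0$. Otherwise put $b=s-j$. Applying the identity $(xg)[0,x_0,\dots,x_l]=g[x_0,\dots,x_l]$ repeatedly shows that the coefficient is $g_j[x_0,\dots,x_b]$, evaluated at the eigenvalues in the remaining $b+1$ positions.

- If $b=0$, the remaining position carries $g_s(B)P$. This is an atom because $|g_s|\le1$.
- If $b\ge1$, then by (B.2) and (B.4) the group is an integral, of total variation at most $C^sL^{b/2}$, of products whose remaining positions carry the atoms $e^{\mathrm i\omega_lB}P$.

Expand each factor $I-P$ into the identity and the atom $-P$. Every resulting word has at least $b+1$ atoms, so $L^{b/2}$ times the word is admissible. The grouping and this expansion produce at most $3^{s+1}$ terms in total. Hence $C_1^{-s}\Psi_s^B$ is admissible for a large enough constant $C_1$. □

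*Proof of Lemma 4.2.* Removing the small eigenvalues changes $B$ by at most $\sqrt d/\Lambda$ in Frobenius norm, so it changes $\chi(B+Y)$ by at most as much. We may therefore assume that $B$ and $[B]$ differ only by clipping.

Let $B'$ be either of these matrices, and let $P_0$ be their common spectral projection for $(-\Lambda,\Lambda)$. Put $A=B'+Y$ and $A'=B'+P_0YP_0$. The matrix $\chi(A')$ is the same for both choices of $B'$. So it suffices to show $\|\chi(A)-\chi(A')\|_F\le d/\Lambda$.

Let $Au=\alpha u$ and $A'v=\beta v$ with unit vectors $u,v$. Then
$$u^\top(\chi(A)-\chi(A'))v=(\chi(\alpha)-\chi(\beta))\,u^\top v,\qquad(\alpha-\beta)\,u^\top v=u^\top(Y-P_0YP_0)v .$$
If $|\alpha-\beta|\ge\Lambda/4$, the first quantity has modulus at most $24\|Y\|_2/\Lambda\le1/\Lambda$.

Suppose instead that $|\alpha-\beta|<\Lambda/4$ and $\chi(\alpha)\ne\chi(\beta)$. The interval between $\alpha$ and $\beta$ meets $[-2,2]$, so $|\alpha|,|\beta|\le\Lambda/2$. Hence $v=P_0v$. From $(B'-\alpha I)u=-Yu$ we get $\|(I-P_0)u\|\le2\|Y\|_2/\Lambda$. As $\chi$ is 1-Lipschitz, the first quantity has modulus at most $|u^\top(I-P_0)Yv|\le1/\Lambda$.

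Summing squares over orthonormal eigenbases of $A$ and $A'$ finishes the proof. □

## C Missing Proofs for Section 5

*Proof of Theorem 5.1.* Here we work with $m\times n$ matrices, and we may assume $k\le\min\{m,n\}$. Suppose the earlier iterations met the tolerance. Write $A=A_t$ and $\lambda=\lambda_t$, and let $(\hat\sigma_i,u_i,v_i)$ be the singular triples of $A$. By (4.1), $\hat\sigma_i\le\lambda/40$ for $i>r$.

Draw an $n\times k$ standard Gaussian matrix $G$. By subspace iteration, compute an orthonormal basis for the range of $(AA^\top)^jAG$, and let $\Pi$ be the projection onto this range. Return $\varphi_\lambda(\Pi A)$ in factored form. The linear algebra takes $O(jk(|\Omega|+dk))$ operations. Evaluating the spline $k$ times takes $O(kL^2)$ operations, which is within the claimed bound since $L\le d$.

Let $\gamma=\|G\|_2\,\|([v_1,\dots,v_k]^\top G)^{-1}\|_2$. By standard Gaussian estimates, $\gamma\le(dT)^C$ except with probability $d^{-10}/T$. For $i\le k$, the range of $G$ contains a vector of norm at most $\gamma$ whose projection onto $\operatorname{span}(v_1,\dots,v_k)$ is $v_i$. Applying $(AA^\top)^jA$ to this vector shows
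$$\hat\sigma_i\|(I-\Pi)u_i\|\le\gamma\lambda\,40^{-2j}\qquad\text{whenever }\hat\sigma_i>\lambda .$$

Write $A=A_++A_-$, where $A_+$ collects the singular values above $\lambda$, and let $P_+$ project onto the range of $A_+$. With $\delta=\sqrt k\,\gamma\,40^{-2j}$, we have
$$\|(I-\Pi)A_+\|_2\le\delta\lambda,\qquad\|P_+\Pi A_-\|_2=\|P_+(I-\Pi)A_-\|_2\le\delta\lambda .$$
So $\Pi A$ is within $2\delta\lambda$ of $A'=A_++(I-P_+)\Pi A_-$.

The two summands of $A'$ have orthogonal row spaces and orthogonal column spaces, and the second has norm at most $\lambda$. Hence $\varphi_\lambda(A')=\varphi_\lambda(A_+)=\varphi_\lambda(A)$. By the Lipschitz property,
$$\|\varphi_\lambda(\Pi A)-\varphi_\lambda(A)\|_2\le2\sqrt d\,\delta\lambda .$$
This is at most $d^{-10}\lambda$ for some $j=O(\log(dT))$. A union bound over the $T$ iterations completes the proof. □

## References

[1] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. NIPS, 2017.

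[2] J.-F. Cai, E. Candès, Z. Shen. A singular value thresholding algorithm for matrix completion. SIAM J. Optim., 2010.

[3] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

[4] E. Candès, T. Tao. The power of convex relaxation: near-optimal matrix completion. arXiv:0903.1476.

[5] J. Chen, D. Liu, X. Li. Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization. IEEE Trans. Inf. Theory, 2020.

[6] Ju. Daleckii, S. Krein. Integration and differentiation of functions of Hermitian operators and applications to the theory of perturbations. AMS Translations, 1965.

[7] L. Ding, Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. arXiv:1803.07554.

[8] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.

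[9] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[10] P. Jain, R. Meka, I. Dhillon. Guaranteed rank minimization via singular value projection. NIPS, 2010.

[11] P. Jain, P. Netrapalli. Fast exact matrix completion with finite samples. COLT, 2015.

[12] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. FOCS, 2023.

[13] S. Ma, D. Goldfarb, L. Chen. Fixed point and Bregman iterative methods for matrix rank minimization. Math. Program., 2011.

[14] R. Mazumder, T. Hastie, R. Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. JMLR, 2010.

[15] J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. J. Funct. Anal., 2012.

[16] V. Peller. Multiple operator integrals and higher operator derivatives. J. Funct. Anal., 2006.

[17] G. Pisier. An inequality for $p$-orthogonal sums in non-commutative $L_p$. Illinois J. Math., 2000.

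[18] G.-C. Rota, G. Strang. A note on the joint spectral radius. Indag. Math., 1960.

[19] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

[20] Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
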